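# Better Than the Demonstrator: What Reward Learning Can Extract from SFT Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Supervised fine-tuning (SFT) aims to reproduce the demonstrator, and so do the reward-learning and self-play methods proposed to replace it. We prove that demonstrations alone suffice to do much better than the demonstrator. Suppose that the true reward lies in a finite class $\mathcal R$, and that the demonstrator favors clearly better responses more than the base model does, by a relative margin $\eta$. The demonstrator is otherwise arbitrary and may be impossible to clone. We give a self-play algorithm that uses $n$ demonstrations and no preference or reward labels. Its single response is clearly beaten by the best of $k$ fresh demonstrations with probability
$$O\Big(\sqrt{k\log|\mathcal R|/(\eta^2n)}\Big).$$
The bound depends neither on response length nor on how well the base model covers the demonstrator. It is optimal up to an absolute constant, even for Gibbs demonstrators with known temperature. The algorithm also tolerates a majority of low-quality data. Finally, we give an asymptotically exact formula for the minimax risk of learning from demonstrations under any convex assumption on the demonstrator's behavior.

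## 1 Introduction

Language models are aligned with two kinds of data. Demonstrations pair a prompt with a response and are used for SFT. Preferences compare two responses and are used to train a reward model. The usual view is that the second kind is needed to take a model beyond the people who wrote the first.

Li et al. (2024) questioned this division. They argued that demonstrations already carry preference information, and extracted it by contrasting each demonstration with a response generated by the model. Their models separated chosen from rejected responses without having seen a rejected one. Their theory shows convergence to a stationary point and leaves open how good the learned policy is.

Later theory mostly measures success by imitation. One can match the demonstrator's distribution if it belongs to a small policy class (Foster et al., 2024), and its value if the reward belongs to a small class (Joshi et al., 2025). Self-play fine-tuning has been identified as adversarial imitation, with the demonstrator as its ceiling (S. Li et al., 2026). Recovering the reward would allow more, but recovery guarantees assume that the demonstrator follows a specified model. Real datasets mix annotators whose skill and habits vary from prompt to prompt. This leads to our question:

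> **By how much can a model surpass an unmodeled demonstrator, using only demonstrations and a base model?**

**Contribution of this work.** We show that $n$ demonstrations suffice to compete with the best of about $\eta^2n/\log|\mathcal R|$ attempts by the demonstrator, and that no method can guarantee more.

- We introduce the *edge* $\eta$ of a demonstrator over the base model. It allows unknown prompt-dependent temperatures, bounded private biases, and mixtures of annotators. Maximum likelihood reward learning can fail under this condition even with infinite data.
- We give an algorithm that learns a policy by self-play and then subtracts a multiple of the base model from it. It attains the rate in the abstract. If the demonstrator is optimal with probability only $1/k$ on each prompt, it attains error $O(k\log|\mathcal R|/(\eta^2n))$ (Theorem 3.1). Both rates are optimal in all four parameters (Theorem 3.2).
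- For every convex behavior model and every bounded loss that is concave in the demonstrator, we identify the limiting minimax risk exactly (Theorem 3.3). It equals the value of an information-constrained problem on a single prompt.

**Notations.** Logarithms are natural and $t_+=\max\{t,0\}$. We write $H^2(p,q)=\sum_y(\sqrt{p(y)}-\sqrt{q(y)})^2$ for the squared Hellinger distance and $I$ for mutual information. We omit the prompt $x$ when it is fixed.

## 2 Preliminaries

Prompts and responses belong to finite sets $\mathcal X$ and $\mathcal Y$, such as token strings of bounded length. The learner knows a base model $\pi_{\rm ref}(y|x)>0$ and a finite class $\mathcal R$ of rewards $r:\mathcal X\times\mathcal Y\to\mathbb R$. For a reward network, $\log|\mathcal R|$ is at most the number of bits in its parameters. The learner sees $n$ independent pairs $x_i\sim\rho$, $y_i\sim\pi^{\rm E}(\cdot|x_i)$. It knows neither $\rho$ nor the demonstrator $\pi^{\rm E}$.

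**SFT and reward learning.** SFT maximizes $\sum_i\log\pi(y_i|x_i)$ over a policy class. The maximum likelihood inverse reinforcement learning (ML-IRL) formulation of Li et al. (2024) maximizes the same quantity over the Gibbs policies
$$\pi_r(y|x)\propto\pi_{\rm ref}(y|x)\,e^{r(x,y)/\beta},\qquad r\in\mathcal R.\tag{1}$$

**Measuring performance.** Fix a tolerance $\gamma\ge0$. For a reward $r$, the responses *clearly better* than $z$ form the set
$$S(z)=\{y:\ r(x,y)>r(x,z)+\gamma\}.$$
Draw $x\sim\rho$, then independently $z\sim\pi(\cdot|x)$ and $y_1,\dots,y_k\sim\pi^{\rm E}(\cdot|x)$. Define
$${\rm Lose}_k(\pi)=\mathbb P\big(y_j\in S(z)\text{ for some }j\le k\big),\qquad {\rm Err}(\pi)=\mathbb P\big(S(z)\ne\emptyset\big).$$
For rewards in $[0,1]$,
$$\mathbb E\,r(x,z)\ \ge\ \mathbb E\max_{j\le k}r(x,y_j)-\gamma-{\rm Lose}_k(\pi).$$
For binary rewards and $\gamma=0$, a small ${\rm Lose}_k$ therefore turns the demonstrator's pass@$k$ into the learner's pass@1.

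**Discussion.** When near-ties are rare, a perfect clone of the demonstrator has ${\rm Lose}_k\approx k/(k+1)$. We want ${\rm Lose}_k\to0$. This requires an assumption, and being better than the base model on average is not enough. Take three responses, $\pi_{\rm ref}=(0.01,0.01,0.98)$, $\pi^{\rm E}=(0.5,0.5,0)$ and $\gamma=0$. The data cannot reveal whether the first or the second response is the only correct one. Every learner has expected ${\rm Lose}_1\ge1/4$ in one of the two cases.

## 3 Surpassing the Demonstrator from Demonstration Data

### 3.1 The Edge of a Demonstrator

In the example above, the demonstrator amplifies a wrong response as much as the right one. Our assumption rules this out. Define the *surplus* above $z$ by
$$L(z)=\pi^{\rm E}(S(z))-\frac{\pi^{\rm E}(z)}{\pi_{\rm ref}(z)}\,\pi_{\rm ref}(S(z)).\tag{2}$$

**Definition 3.1.** The demonstrator has *edge* $\eta\in[0,1]$ for $r$ if $L(z)\ge\eta\,\pi^{\rm E}(S(z))$ for all $x$ and $z$. Equivalently, whenever $S(z)\neq\emptyset$,
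$$\frac{\pi^{\rm E}(z)}{\pi_{\rm ref}(z)}\le(1-\eta)\,\frac{\pi^{\rm E}(S(z))}{\pi_{\rm ref}(S(z))}.$$

The condition compares amplification factors, so the demonstrator may still be wrong most of the time.

**Example 1.** The following demonstrators have an edge.

- Let $\pi^{\rm E}\propto\pi_{\rm ref}\exp((r+\xi)/\beta(x))$, where $0<\beta(x)\le\beta$ and $|\xi(x,y)|\le\gamma/4$ are arbitrary unknown functions. The edge is $1-e^{-\gamma/(2\beta)}$.
- Any demonstrator supported on the maximizers of $r$ has edge $1$.
- Any prompt-dependent mixture of demonstrators with edge $\eta$ has edge $\eta$, because (2) is linear in $\pi^{\rm E}$.

Such demonstrators cannot in general be cloned. For instance, the choice between two optimal responses may be an arbitrary function of the prompt.

**Example 2.** Take one prompt, three responses and $\gamma=0$. The class consists of the true reward $(1,0,0)$ and the alternative $(0,1,0)$.

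| Response | correct | plausible but wrong | poor |
|---|---|---|---|
| $\pi_{\rm ref}$ | 0.001 | 0.099 | 0.9 |
| $\pi^{\rm E}$, and perfect SFT | 0.1 | 0.9 | 0 |
| ML-IRL with infinite data | 0.0001 | 0.9 | 0.0999 |

With the temperature also fitted, the true reward improves the log-likelihood of the base model by $0.37$, and the alternative improves it by $1.77$. ML-IRL therefore selects the wrong reward and becomes less accurate than the base model. Yet the demonstrator has edge $0.9$, and Theorem 3.1(c) gives accuracy $1-O(1/n)$. $\square$

### 3.2 Reward Learning via Self-generation and Subtraction

Fix an integer $k\ge1$ and a number $0<\delta\le1/k$. For a positive distribution $\mu$ on $\mathcal Y$, let $\theta\ge0$ be the unique solution of $\sum_y(\mu(y)-\theta\pi_{\rm ref}(y))_+=\delta$. The *residual* of $\mu$ is the distribution
$$\mu^+(y)=\frac{(\mu(y)-\theta\pi_{\rm ref}(y))_+}{\delta}=\frac{\mu(y)b(y)}{\delta},\qquad b(y)=\Big(1-\theta\frac{\pi_{\rm ref}(y)}{\mu(y)}\Big)_+.\tag{3}$$
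To sample from it, generate $y\sim\mu$ and accept with probability $b(y)$. This keeps responses with a high implicit reward $\log(\mu/\pi_{\rm ref})$, while raising no probability by more than a factor $1/\delta$.

We would like to apply (3) to $\pi^{\rm E}$, but we cannot learn $\pi^{\rm E}$. Instead, we find a policy $\mu$ that resembles it in four respects for each candidate reward. Given $r$ and $\mu$, put
$$c(z)=\frac1{\max\{1/k,\ \mu(S(z))\}}$$
and define
$$A(y)=\mathbb E_{z\sim\mu}\big[b(z)c(z)\mathbf 1\{y\in S(z)\}\big],\quad B(y)=b(y)c(y)\mu(S(y)),\quad D(y)=b(y)\mathbf 1\{S(y)\ne\emptyset\}.$$
The four *critics* of $r$ at $\mu$ are the functions
$$A-B,\qquad \tfrac12(A-\mathbb E_\mu A),\qquad \tfrac12(\mathbb E_\mu A-A),\qquad \tfrac12(D-\mathbb E_\mu D).\tag{4}$$
We have $0\le A\le k\delta\le 1$, $0\le B\le D\le b\le1$ and $\mathbb E_\mu A=\mathbb E_\mu B$. Hence every critic takes values in $[-1,1]$ and has mean zero under $\mu$.

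The first critic compares a demonstration $y$ with a self-generated response $z$. It gains when $y$ is clearly better and loses when $z$ is, with a stake determined by the loser. The other three check that the relevant events have comparable frequencies in real and generated data. The next lemma says that if no critic profits, then the residual surpasses the demonstrator. All proofs are in Appendix B.

**Lemma 3.1.** *Let $(x,\mu)$ be random, with $x\sim\rho$ and $\mu$ positive, and let $\hat\pi(\cdot|x)=\mathbb E[\mu^+\mid x]$. Suppose that $\varepsilon\ge0$ and each critic $F$ of $r$ satisfies*
$$\mathbb E_{x,\mu}\,\mathbb E_{y\sim\pi^{\rm E}(\cdot|x)}\big[F(y)-F(y)^2\big]\le\varepsilon.\tag{5}$$
*Let $z\sim\hat\pi(\cdot|x)$. If $k=1$, then for any demonstrator,*
$$\mathbb E\,L(z)\le9\delta+13\varepsilon/\delta.\tag{6}$$
*For any $k$, if the demonstrator has edge $\eta>0$ for $r$, then*
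$$\mathbb E\min\{1,k\,\pi^{\rm E}(S(z))\}\le\frac{36k\delta\,{\rm Err}(\hat\pi)+56\varepsilon/\delta}{\eta}.\tag{7}$$

Algorithm 1 enforces (5) for all rewards at once. Its inner loop uses no demonstrations. Write $F_j[\mu]$ for the $j$-th of the $J=4|\mathcal R|$ critics at $\mu$.

---

**Algorithm 1: Residual Self-play Fine-tuning**

**Input:** $n$ demonstrations, $\mathcal R$, $\gamma$, $k$, $\delta$. Set $W_1(j)=1$ for all $j$, and $T=\lceil4n^2\log(e/\min_{x,y}\pi_{\rm ref}(y|x))\rceil$.

**For** $i=1,\dots,n$:

1. **Policy Alignment.** At any prompt $x$, start from $\mu^{i,0}=\pi_{\rm ref}(\cdot|x)$. For $t=0,\dots,T-1$, set
$$G^{i,t}=\frac{\sum_jW_i(j)F_j[\mu^{i,t}]}{\sum_jW_i(j)},\qquad \mu^{i,t+1}=\mu^{i,t}\Big(1+\frac{G^{i,t}}{2n}\Big).$$
2. **Reward Alignment.** With $\bar F_{i,j}(x,y)=\frac1T\sum_{t<T}F_j[\mu^{i,t}](y)$, set
$$W_{i+1}(j)=W_i(j)\big(1+\tfrac14\bar F_{i,j}(x_i,y_i)\big).$$

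**Output:** the policy $\hat\pi$ that, given $x$, draws $i\le n$ and $t<T$ uniformly and answers from $(\mu^{i,t})^+$.

---

Each $\mu^{i,t}$ is a positive probability distribution, because the critics are bounded and centered. To allow corrupted data, suppose that the responses are drawn from a policy $\pi^{\rm D}$, and put $\varepsilon_0=\mathbb E_xH^2(\pi^{\rm E},\pi^{\rm D})$. Clean data have $\varepsilon_0=0$. Mixing in a fraction $\nu$ of any other policy gives $\varepsilon_0\le2\nu$.

**Lemma 3.2.** *Let $\zeta\in(0,1)$ and*
$$\varepsilon\ge\frac{8\log(5|\mathcal R|/\zeta)}n+4\varepsilon_0.\tag{8}$$
*With probability at least $1-\zeta$ over the data, a uniformly chosen iterate $\mu^{i,t}$ satisfies (5) for all critics.*

### 3.3 Sample Complexity Theory

**Theorem 3.1.** *Let $\varepsilon$ satisfy (8) and $k\varepsilon\le1$. In each case below, with probability at least $1-\zeta$, the output of Algorithm 1 has the stated property simultaneously for all $r\in\mathcal R$.*

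*(a) Take $k=1$ and $\delta=\sqrt\varepsilon$. For any demonstrator, $\mathbb E_{x\sim\rho,\,z\sim\hat\pi}L(z)\le22\sqrt\varepsilon$.*

*(b) Take $\delta=\sqrt{\varepsilon/k}$. If the demonstrator has edge $\eta>0$ for $r$, then*
$${\rm Lose}_k(\hat\pi)\le\frac{92\sqrt{k\varepsilon}}{\eta}.$$

*(c) Take $\delta=\eta/(72k)$. If the demonstrator has edge $\eta>0$ for $r$ and maximizes $r$ with probability at least $1/k$ on every prompt, then*
$${\rm Err}(\hat\pi)\le\frac{8064\,k\varepsilon}{\eta^2}.$$

Parts (a) and (b) do not require knowledge of $\eta$. The rates cannot be improved, even if the demonstrator follows (1) exactly.

**Theorem 3.2.** *Let $n,k\ge1$, $0<\eta\le1/2$ and $M\ge(1000n)^4$. There is a problem with $M$ rewards and two responses in which the demonstrator is the Gibbs policy of the true reward at a known temperature and has edge $\eta$. For every learner, some choice of the true reward gives*
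$$\mathbb E\,{\rm Lose}_k(\hat\pi)\ge\frac1{96}\min\Big\{1,\sqrt{\frac{k\log M}{\eta^2n}}\Big\}.$$
*For $k\ge2$, there is also such a problem that meets the condition of Theorem 3.1(c) and forces*
$$\mathbb E\,{\rm Err}(\hat\pi)\ge\frac1{576}\min\Big\{1,\frac{k\log M}{\eta^2n}\Big\}.$$

With clean data and $\zeta=1/M$, the two theorems match up to absolute constants. The condition on $M$ asks only that the reward model have order $\log n$ bits.

### 3.4 The Exact Value of Demonstrations

We now allow other assumptions and objectives. Fix $\mathcal Y$. A *behavior model* assigns a convex set $\mathcal P(\pi_0,a)$ of response distributions to each positive base distribution $\pi_0$ and reward vector $a\in\mathbb R^{\mathcal Y}$. At least one of these sets must be nonempty. A demonstrator is *admissible* for $r$ if
$$\pi^{\rm E}(\cdot|x)\in\mathcal P\big(\pi_{\rm ref}(\cdot|x),r(x,\cdot)\big)\quad\text{for all }x.$$
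Convexity says that pooling admissible annotators gives an admissible demonstrator.

A *loss* $\ell(a,p,z)\in[0,1]$ scores the response $z$ against a demonstrator $p$, and must be concave in $p$. The edge model with the loss $1-(1-p(S(z)))^k$ is one example. Optimal demonstrators, unrestricted demonstrators and rescaled value gaps provide others. The minimax risk is
$$\mathfrak M(n,M)=\sup_{\mathcal X,\ \pi_{\rm ref},\ |\mathcal R|\le M}\ \ \inf_{\rm learner}\ \ \sup_{\rho,\ r\in\mathcal R,\ \pi^{\rm E}\text{ admissible}}\mathbb E\,\ell\big(r(x,\cdot),\pi^{\rm E}(\cdot|x),z\big),$$
where $z$ is the learner's response to a fresh prompt $x$.

A *one-prompt experiment* is a finitely supported random triple $(u,a,y)$. The public variable $u$ determines a base distribution $\pi_u$. The reward vector $a$ is hidden. The law $p_{u,a}$ of $y$ given $(u,a)$ belongs to $\mathcal P(\pi_u,a)$. The *value* of the experiment is
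$$V=\mathbb E\min_z\mathbb E[\ell(a,p_{u,a},z)\mid u].$$
Let $\omega(\varepsilon)$ be the supremum of $V$ over experiments with $I(a;y\mid u)\le\varepsilon$.

**Theorem 3.3.** *For every behavior model and loss, and all $n\ge1$ and $M\ge2$,*
$$\mathfrak M(n,M)\le\omega\Big(\frac{\log M}n\Big).$$
*If $n\to\infty$ and $(\log M)/n\to\varepsilon\in(0,\infty)$, then $\mathfrak M(n,M)\to\omega(\varepsilon)$. The limit is the same if the learner is told $\rho$ and which demonstrator goes with each candidate reward.*

Thus the worst-case risk is the harm that a hidden reward can do while leaking at most $(\log M)/n$ nats per demonstration. The demonstrator's freedom to behave differently on every prompt costs nothing in this limit.

## 4 Discussions

**Low-quality data.** Li et al. (2024) suggest that reward learning is robust to poor demonstrations. Theorem 3.1(a) gives a precise form of this for Algorithm 1. Suppose that a fraction $\alpha$ of the data comes from good annotators with edge $\eta$. The rest may come from any source with edge $0$, including the base model itself. By linearity of (2), a *good* annotator clearly beats $\hat\pi$ with probability at most $22\sqrt\varepsilon/(\alpha\eta)$. This holds for every $\alpha>0$, without knowing $\alpha$ or which examples are good.

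**Data produced by best-of-$N$ sampling.** Let $\gamma=0$, and let each demonstration be the best of $N(x)\ge2$ base samples, with $N(x)$ unknown. Put $U=\pi_{\rm ref}(S(z))$. Then $\pi^{\rm E}(z)\le N\pi_{\rm ref}(z)(1-U)^{N-1}$, so
$$L(z)\ge\mathbb P({\rm Bin}(N,U)\ge2)\ge\big(1-(1-U)^{\lfloor N/2\rfloor}\big)^2\ge\tfrac19\,\pi^{\rm E}(S(z))^2.$$
Part (a) and Jensen's inequality give ${\rm Lose}_1(\hat\pi)\le15\varepsilon^{1/4}$, although this demonstrator need not have a uniform edge.

**One reward per round.** The weights over $\mathcal R$ can be replaced by an alternation closer to that of Li et al. (2024), at the price of more data. Start from $\mu^0=\pi_{\rm ref}$. In round $t=0,\dots,T-1$, take $m$ fresh clean demonstrations. Choose the critic $F_t$ at $\mu^t$ that maximizes the empirical mean of $F-F^2/2$, and set $\mu^{t+1}=\mu^t(1+F_t/4)$. Output the average of the residuals of $\mu^0,\dots,\mu^{T-1}$.

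**Proposition 4.1.** *This procedure satisfies the bounds of Theorem 3.1 in expectation, with*
$$\varepsilon=\frac{9\log(4|\mathcal R|)}m+\frac{4\,\mathbb E_xD_{\rm KL}(\pi^{\rm E}\|\pi_{\rm ref})}T.$$

**Computational costs.** Algorithm 1 sums over $\mathcal R$ and $\mathcal Y$, so our results concern data rather than running time. Some computational obstacle is expected. With two responses, a uniform base model and $\gamma=0$, the edge condition is Massart noise. Learning halfspaces to near-optimal error under this noise is cryptographically hard (Diakonikolas et al., 2022).

**Comparison to SPIN and ML-IRL.** Like SPIN (Chen et al., 2024) and the algorithms of Li et al. (2024), Algorithm 1 contrasts demonstrations with self-generated responses. It differs in three ways. It uses only the comparisons that a reward makes, so it needs no temperature. It concentrates the contrast on responses with high implicit reward. Finally, it answers from the residual, which is the step that takes it past imitation.

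## 5 Conclusions and Limitations

Demonstrations and a base model contain enough information to surpass the demonstrator, without a model of how the demonstrator behaves. We determined the optimal rate for doing so, and the limiting minimax risk under every convex behavior model.

The edge remains an assumption. It fails if a systematic mistake is amplified more than the responses that improve on it. Our lower bounds are worst-case over reward classes, so particular classes may allow faster rates. We have not optimized the constants or run experiments. Efficient implementations, and length-independent bounds in terms of VC dimension instead of $\log|\mathcal R|$, remain open.

# Appendix

## A Related works

The closest work is Joshi et al. (2025). Like Syed and Schapire (2007), they assume a small reward class and compete with the demonstrator's value. They obtain the rate $\log|\mathcal R|/n$ for optimal demonstrators. Theorem 3.1(c) recovers that rate at $k=\eta=1$ and extends it to demonstrators who are usually wrong. Chakraborty and Ma (2026) give the learner several responses, whereas we give the extra attempts to the demonstrator. With two responses and a uniform base model, parts (a) and (c) reduce to classical rates for agnostic and bounded-noise classification (Massart and Nédélec, 2006).

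Rewards cannot be inferred without some assumption about behavior (Armstrong and Mindermann, 2018). Schlaginhaufen and Kamgarpour (2026) estimate linear rewards under a curvature condition, which recovers the true reward when the demonstrator is soft-optimal. Brown et al. (2019) surpass demonstrators using rankings created by injected noise. Zhang et al. (2024) show that lowering the temperature of an exact clone can surpass the experts it imitates. Our use of the ratio $\mu/\pi_{\rm ref}$ is related to contrastive decoding (X. L. Li et al., 2023). The truncated reweighting in (3) has the form of the pessimistic decoding rule of Huang et al. (2025), who start from a given approximate reward model.

Choosing a forecast against which a weighted family of critics cannot profit is the idea of defensive forecasting (Vovk et al., 2005). It is related to outcome indistinguishability (Dwork et al., 2021). The new ingredients in Theorem 3.1 are the critics (4) and Lemma 3.1. The upper bound in Theorem 3.3 uses the minimax technique of Lattimore and György (2021) and Xu and Zeevi (2023). Its converse is a random coding argument, and $\omega$ plays the role of the modulus of Donoho and Liu (1991).

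## B Proofs for Sections 3 and 4

### B.1 Proof of Lemma 3.1

Fix $(x,\mu)$ and write $p=\pi^{\rm E}(\cdot|x)$. Put
$$\chi(z)=\mathbf 1\{S(z)\neq\emptyset\},\qquad h(z)=c(z)\mu(S(z))\le\chi(z).$$
The definitions give
$$\mathbb E_pA=\delta\,\mathbb E_{z\sim\mu^+}[c(z)p(S(z))],\qquad \mathbb E_\mu A=\delta\,\mathbb E_{\mu^+}h,\qquad \mathbb E_\mu D=\delta\,\mathbb E_{\mu^+}\chi.\tag{9}$$

*The first critic.* Take $z$ with $b(z)>0$ and write $S=S(z)$. By (3),
$$\theta\pi_{\rm ref}(z)=(1-b(z))\mu(z),\qquad \mu(S)\le\theta\pi_{\rm ref}(S)+\delta\chi(z).$$
By (2), $p(z)\pi_{\rm ref}(S)/\pi_{\rm ref}(z)=p(S)-L(z)$, and this quantity is nonnegative. Hence
$$p(z)\mu(S)\le(1-b(z))\,\mu(z)\,\big(p(S)-L(z)\big)+\delta\chi(z)p(z).$$
Multiply by $1+b(z)$, and use $1-b(z)^2\le1$ and $1+b(z)\le2$. After rearranging,
$$\mu(z)p(S)-(1+b(z))\,p(z)\mu(S)\ \ge\ \mu(z)L(z)-2\delta\chi(z)p(z).$$
Now multiply by $b(z)c(z)$ and sum over $z$. Since $c\le k$,
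$$\mathbb E_p[A-B-bB]\ \ge\ \delta\,\mathbb E_{\mu^+}[cL]-2k\delta\,\mathbb E_pD.$$
Also $(A-B)^2\le A^2+B^2\le k\delta A+bB$. Therefore $F=A-B$ satisfies
$$\mathbb E_p[F-F^2]\ \ge\ \delta\,\mathbb E_{\mu^+}[cL]-k\delta\,\mathbb E_p[A+2D].\tag{10}$$

*The other critics.* From now on, all expectations also average over $(x,\mu)$. In particular, $\mathbb E_{\mu^+}\chi={\rm Err}(\hat\pi)$. If $v,v'\in[0,1]$ and $f=(v-v')/2$, then $f^2\le(v+v')/4$, so $f-f^2\ge(v-3v')/4$. Applying (5) to the last three critics gives
$$\mathbb E_pA\le3\mathbb E_\mu A+4\varepsilon,\qquad \mathbb E_\mu A\le3\mathbb E_pA+4\varepsilon,\qquad \mathbb E_pD\le3\mathbb E_\mu D+4\varepsilon.\tag{11}$$
By (9), it follows that $\mathbb E_p[A+2D]\le9\delta\,{\rm Err}(\hat\pi)+12\varepsilon$. Insert this in (10), and use (5) and $k\le1/\delta$:
$$\mathbb E_{\mu^+}[cL]\le9k\delta\,{\rm Err}(\hat\pi)+13\varepsilon/\delta.\tag{12}$$
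When $k=1$ we have $c\equiv1$, which proves (6).

*Using the edge.* If $\mu(S(z))\le1/k$, then $c(z)=k$. Otherwise $h(z)=1$. In both cases,
$$\min\{1,kp(S(z))\}\le c(z)p(S(z))+h(z).$$
By (9) and the middle inequality in (11), $\mathbb E_{\mu^+}h\le3\mathbb E_{\mu^+}[c\,p(S)]+4\varepsilon/\delta$. The edge gives $p(S(z))\le L(z)/\eta$. Thus
$$\mathbb E_{\mu^+}\min\{1,kp(S)\}\le\frac4\eta\,\mathbb E_{\mu^+}[cL]+\frac{4\varepsilon}\delta.$$
Together with (12) and $\eta\le1$, this proves (7). $\square$

### B.2 Proof of Lemma 3.2

*Inner loop.* Fix $i$, $x$ and $y$. Since $\log(1+s)\ge s-s^2$ for $|s|\le1/2$,
$$\sum_{t<T}\Big(\frac{G^{i,t}(y)}{2n}-\frac1{4n^2}\Big)\le\log\frac{\mu^{i,T}(y)}{\pi_{\rm ref}(y)}\le\log\frac1{\pi_{\rm ref}(y)}\le\frac T{4n^2}.$$
So $\frac1T\sum_tG^{i,t}(y)\le1/n$ for every $y$. The total weight $\sum_jW_i(j)$ therefore grows by a factor of at most $1+1/(4n)$ in each round. For every critic $j$, writing $s_i=\bar F_{i,j}(x_i,y_i)/4$, we obtain
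$$\sum_{i=1}^n\log(1+s_i)=\log W_{n+1}(j)\le\log J+\tfrac14.\tag{13}$$

*Generalization.* Let $\mathbb E_i$ denote expectation over $(x_i,y_i)$ given the earlier data. The function $\bar F_{i,j}$ depends only on the earlier data. The product
$$\prod_{i=1}^n\frac{(1+s_i)^{-1}}{\mathbb E_i(1+s_i)^{-1}}$$
has mean one. By Markov's inequality and a union bound, with probability at least $1-\zeta$ it is at most $J/\zeta$ for every $j$. On this event, (13) and $-\log v\ge1-v$ give
$$\sum_i\mathbb E_i\frac{s_i}{1+s_i}\le2\log J+\log\frac1\zeta+\frac14.$$
For $|s|\le1/4$ we have $s/(1+s)\ge s-\frac43s^2$. Moreover, $\bar F_{i,j}^2\le\frac1T\sum_tF_j[\mu^{i,t}]^2$. Hence, for $F=F_j[\mu^{i,t}]$ with $(i,t)$ uniform and $x\sim\rho$,
$$\mathbb E\,\mathbb E_{y\sim\pi^{\rm D}}\big[F-\tfrac13F^2\big]\le\frac{8\log J+4\log(1/\zeta)+1}n\le\frac{8\log(5|\mathcal R|/\zeta)}n.\tag{14}$$

*Corruption.* For $|f|\le1$ and real $v,d$, the bound $|f-f^2/3|\le\frac43|f|$ gives
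$$v^2(f-f^2)-(v+d)^2\big(f-\tfrac13f^2\big)\le-\tfrac23v^2f^2+\tfrac83|vfd|+\tfrac43d^2\le4d^2.$$
Take $f=F(y)$, $v=\sqrt{\pi^{\rm E}(y)}$ and $v+d=\sqrt{\pi^{\rm D}(y)}$. Sum over $y$ and average. The left side of (5) then exceeds that of (14) by at most $4\varepsilon_0$. $\square$

### B.3 Proofs of Theorem 3.1 and Proposition 4.1

**Proof of Theorem 3.1.** Each choice of $\delta$ satisfies $\delta\le1/k$. On the event of Lemma 3.2, Lemma 3.1 applies to every $r\in\mathcal R$.

Part (a) follows from (6). Part (b) follows from (7), since ${\rm Lose}_k\le\mathbb E\min\{1,k\pi^{\rm E}(S(z))\}$ and ${\rm Err}\le1$.

For part (c), a nonempty set $S(z)$ contains every maximizer of $r$. The left side of (7) therefore equals ${\rm Err}(\hat\pi)$. With $\delta=\eta/(72k)$, we get ${\rm Err}\le\frac12{\rm Err}+4032k\varepsilon/\eta^2$. $\square$

**Proof of Proposition 4.1.** Condition on the rounds before $t$. Let $\hat P$ and $P$ denote the empirical and population means in round $t$. For a critic $F$, the function $g=F-F^2/2$ satisfies $|g|\le\frac32|F|$. Using $e^s\le1+s+s^2$ for $|s|\le1$,
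$$Pe^{g/9}\le\exp\big(\tfrac19P[F-F^2/4]\big).$$
Take the product over the $m$ samples, sum over the $J$ critics, and apply Jensen's inequality. This gives
$$\mathbb E\max_F\big\{\hat P[F-F^2/2]-P[F-F^2/4]\big\}\le\frac{9\log J}m.$$
Since $F_t$ maximizes the empirical objective, each fixed critic $F$ satisfies
$$P[F-F^2]\le\mathbb E\,P[F_t-F_t^2/4]+\frac{9\log J}m\le4\,\mathbb E\,P\log\frac{\mu^{t+1}}{\mu^t}+\frac{9\log J}m.$$
Take expectations and average over $t$. The logarithms telescope to $P\log(\mu^T/\pi_{\rm ref})\le\mathbb E_xD_{\rm KL}(\pi^{\rm E}\|\pi_{\rm ref})$. So (5) holds, with the data included in the randomness of $\mu$. Conclude as in the proof of Theorem 3.1. $\square$

### B.4 Proofs of Theorems 3.2 and 3.3

Both lower bounds use the following construction.

**Lemma B.1.** *Fix a one-prompt experiment with value $V$ and $I(a;y\mid u)=I_0$. For each $M$, there is a problem with at most $M$ rewards, a known $\rho$, and a known admissible demonstrator for each reward, with these properties.*

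*(i) If $\log M\ge8$ and $nI_0\le\frac18\log M$, its minimax risk is at least $V/2-\sqrt{|\mathcal Y|}\,M^{-1/4}$.*

*(ii) If $n\to\infty$ and $(\log M)/n\to\varepsilon>I_0$, its minimax risk is at least $V-o(1)$.*

**Proof.** A prompt is $x=(u,a_1,\dots,a_M)$. Here $u$ is drawn as in the experiment, and given $u$ the $a_j$ are independent copies of $a$. The base distribution at $x$ is $\pi_u$. Reward $j$ is $r_j(x,\cdot)=a_j$, and its demonstrator is $p_{u,a_j}$. Choose the true index $j^*$ uniformly, and let $\alpha$ be its posterior given the data.

A fresh prompt is independent of $j^*$ and the data. For any $\tau>0$, the posterior loss of answering it with $z$ is at least
$$\sum_{j:\ \alpha_j\le\tau}\alpha_j\,\ell(a_j,p_{u,a_j},z).$$
Given the data and $u$, this sum has mean $\big(\sum_{\alpha_j\le\tau}\alpha_j\big)\mathbb E[\ell(a,p_{u,a},z)\mid u]$ and variance at most $\tau$. The expected largest deviation over $z$ is thus at most $\sqrt{|\mathcal Y|\tau}$. Every learner therefore has average risk at least
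$$\mathbb P(\alpha_{j^*}\le\tau)\,V-\sqrt{|\mathcal Y|\tau}.\tag{15}$$

Let $p_u$ be the law of $y$ given $u$. Let $Q$ be the law of the data when each response is drawn from $p_u$. Under index $j$, the data have likelihood ratio
$$\Lambda_j=\prod_{i=1}^n\frac{p_{u_i,a_{ij}}(y_i)}{p_{u_i}(y_i)}$$
with respect to $Q$, and divergence $nI_0$ from $Q$.

For (i), we have $\mathbb E\log(M\alpha_{j^*})=I(j^*;\text{data})\le nI_0$. The negative part of $\log(M\alpha_{j^*})$ has mean at most $1$, because $\alpha_j\log(1/(M\alpha_j))\le1/M$ for each $j$. By Markov's inequality,
$$\mathbb P(\alpha_{j^*}>M^{-1/2})\le\frac{nI_0+1}{\frac12\log M}\le\frac12.$$
Take $\tau=M^{-1/2}$ in (15).

For (ii), write $\alpha_{j^*}=\Lambda_{j^*}/(MZ)$ with $Z=\frac1M\sum_j\Lambda_j$. Since $Z$ is the likelihood ratio of the data with respect to $Q$, we have $\mathbb P(Z\le1/n)\le1/n$. By the law of large numbers, $\frac1n\log\Lambda_{j^*}\to I_0<\varepsilon$ in probability. Hence $\alpha_{j^*}\to0$ in probability. Apply (15) with $\tau$ fixed, and then let $\tau\to0$. $\square$

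**Proof of Theorem 3.2.** Let $\mathcal Y=\{0,1\}$ and let $u$ be constant. The base model gives response $1$ probability $s\le1/2$. Response $0$ has reward $0$. Response $1$ has reward $-(1+\gamma)$ with probability $\kappa\le1/4$, and reward $1+\gamma$ otherwise. Choose $\beta$ so that $e^{-(1+\gamma)/\beta}=1-\eta$.

The Gibbs demonstrator has edge $\eta$ in both cases. It gives response $1$ probability $s_-$ or $s_+$ respectively, where $s_-\le s\le s_+\le2s$. The two log-odds differ by $2\log\frac1{1-\eta}\le3\eta$, and the Bernoulli variance between them is at most $2s$. Taylor's theorem for the log-partition function gives
$$I(a;y)\le\kappa\,D_{\rm KL}\big({\rm Ber}(s_-)\|{\rm Ber}(s_+)\big)\le9\kappa s\eta^2.$$

Suppose that $ks\ge2\kappa$. Response $1$ loses to the best of $k$ demonstrations with probability at least $\kappa/2$. Response $0$ loses with probability at least $(1-\kappa)(1-e^{-ks})\ge\kappa/2$. So $V\ge\kappa/2$.

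For the two claims, choose respectively
$$\kappa=\frac1{12}\min\Big\{1,\sqrt{\frac{k\log M}{\eta^2n}}\Big\},\ \ s=\frac{2\kappa}k,\qquad\text{and}\qquad \kappa=\frac1{72}\min\Big\{1,\frac{k\log M}{\eta^2n}\Big\},\ \ s=\frac1k.$$
In both cases $ks\ge2\kappa$, $nI(a;y)\le\frac18\log M$ and $\kappa\ge1/(72n)$. By Lemma B.1(i), the expected ${\rm Lose}_k$ is at least
$$\frac\kappa4-\frac{\sqrt2}{1000n}\ge\frac\kappa8.$$
In the second case, the demonstrator is optimal with probability at least $\min\{s_+,1-s_-\}\ge1/k$, and ${\rm Err}\ge{\rm Lose}_k$. $\square$

**Proof of Theorem 3.3.** The function $\omega$ is nondecreasing. It is concave, because two experiments can be mixed with the choice recorded in $u$. It is therefore continuous on $(0,\infty)$.

*Upper bound.* Put $\varepsilon=(\log M)/n$. Choose $\lambda\ge0$ such that $\omega(v)\le\omega(\varepsilon)+\lambda(v-\varepsilon)$ for all $v\ge0$. Fix $\sigma\in(0,1)$.

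For a prompt $x$ and a positive distribution $\alpha$ on $\mathcal R$, consider the following game. The learner chooses a distribution $q$ on $\mathcal Y$. It also chooses, for each $y$, a distribution $\alpha'(\cdot|y)$ on $\mathcal R$ with entries at least $\sigma/|\mathcal R|$. The adversary chooses a finitely supported law of pairs $(r,p)$ that are admissible at $x$. With $a=r(x,\cdot)$, the learner pays the expectation of
$$\mathbb E_{z\sim q}\,\ell(a,p,z)-\lambda\,\mathbb E_{y\sim p}\log\frac{\alpha'(r|y)}{\alpha(r)}.\tag{16}$$

Fix the adversary's law. Let $\alpha'(\cdot|y)$ be the posterior of $r$, mixed with weight $\sigma$ with the uniform distribution. The expected logarithm in (16) is then at least
$$I(r;y)+\log(1-\sigma)\ge I(a;y)+\log(1-\sigma).$$
The law of $y$ given $a$ is $\mathbb E[p\mid a]$, which is admissible by convexity. By concavity of $\ell$, some response has expected loss at most $\omega(I(a;y))$. So the learner can pay at most
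$$K=\omega(\varepsilon)-\lambda\varepsilon-\lambda\log(1-\sigma).$$

The learner's moves form a compact convex set. The payment is continuous and convex in the learner's move and linear in the adversary's. Under these conditions, the minimax theorem of Fan (1953) allows the order of play to be exchanged. Hence one move $(q,\alpha')$ keeps (16) at most $K$ for every admissible $(r,p)$.

Start with $\alpha_1$ uniform. In round $i$, use this move at $(x_i,\alpha_i)$ and set $\alpha_{i+1}=\alpha'(\cdot|y_i)$. On a fresh prompt $x$, draw $i$ uniformly and answer from the distribution $q$ chosen at $(x,\alpha_i)$. Average (16) over the rounds, at the true reward and demonstrator. The logarithms telescope, so the risk is at most
$$K+\frac\lambda n\,\mathbb E\log\frac{\alpha_{n+1}(r)}{\alpha_1(r)}\le K+\lambda\varepsilon=\omega(\varepsilon)-\lambda\log(1-\sigma).$$
Letting $\sigma\to0$ proves the upper bound.

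*Limit.* Suppose that $(\log M)/n\to\varepsilon>0$. The upper bound and continuity give $\limsup\mathfrak M\le\omega(\varepsilon)$. Lemma B.1(ii) gives $\liminf\mathfrak M\ge\omega(\varepsilon')$ for every $\varepsilon'<\varepsilon$, even when $\rho$ and the demonstrators are known. Let $\varepsilon'\uparrow\varepsilon$. $\square$
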